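# Subdifferentials of pointwise suprema under log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract** We calculate the subdifferential of $-\log p$, where $p(x)$ is the probability that the supremum of a family of functions $\varphi_t(x,y)$ is nonpositive. The functions are proper, lower semicontinuous and jointly convex, $x$ belongs to a locally convex space, and $y$ has an arbitrary log-concave distribution on a separable Banach space. The formula is an equality, valid wherever $p>0$, with no condition on the index set and no continuity, Slater or growth assumptions. It contains the Hantoute–López–Zălinescu and López–Volle formulas for suprema of convex l.s.c. functions. The main step is a decomposition of the measure into one-dimensional log-concave measures that permits differentiation under the integral sign in all feasible directions at once.

**Keywords** Convex function · Subdifferential calculus · Probability function · Log-concave measure · Needle decomposition

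**Mathematics Subject Classification** 49J52 · 52A41 · 90C15 · 28C20

## 1 Introduction

Consider a locally convex space $X$, a separable Banach space $Y$ with a log-concave probability measure $\mu$, and a family $(\varphi_t)_{t\in T}$ of proper convex lower semicontinuous functions on $X\times Y$. Set

$$K(x)=\Big\{y:\ \sup_{t\in T}\varphi_t(x,y)\le0\Big\},\qquad p(x)=\mu(K(x)),\qquad f=-\log p. \tag{1}$$

The function $f$ is convex (Prékopa 1973; Borell 1974). Our problem is to express its subdifferential through the $\varphi_t$.

Calculus rules that need no qualification conditions are known for sums (Hiriart-Urruty and Phelps 1993), suprema (Hantoute et al. 2008; López and Volle 2010; Ioffe 2012) and integrals (Correa et al. 2021). As far as we know, there has been no such rule for (1). Yet this operation is the basis of convex chance constrained optimization, and it includes both suprema and Prékopa's marginals $-\log\int e^{-g(x,y)}d\mu(y)$ of nonnegative convex functions. It differs from the other operations in that convexity appears only after integration.

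Existing formulas for probability functions mostly rely on the spherical-radial decomposition of a finite dimensional Gaussian or elliptical vector. Hantoute et al. (2019) estimate the subdifferential for locally Lipschitz data under Slater and growth conditions, and van Ackooij et al. (2020) treat infinite systems. These papers do not require convexity in $x$. For jointly convex locally Lipschitz data, Geiersbach and Henrion (2024, Theorem 2.4) obtain an equality when the noise is finite dimensional and Gaussian, its mean is a Slater point, and $K(x)$ is bounded. Wang and Stadler (2026) extend the spherical-radial estimator to infinite dimensions. In finite dimensions the problem is also close to the first variation formulas of convex geometry (see Rotem 2022).

These methods do not reach the general case. The set $K(x)$ may have empty interior, and it may have infinite perimeter even for Gaussian $\mu$ (Caselles et al. 2012). Moreover, a log-concave measure may be singular to all of its nontrivial translates (arXiv:2612.16454, Theorem 4.1). Then there is no density and no fixed direction along which to differentiate.

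We show that a precise formula holds nevertheless. Given $\bar x$ with $p(\bar x)>0$, we construct a finite measure $S$ on points of $K(\bar x)$ equipped with outward directions. It depends only on $\mu$ and the set $K(\bar x)$, and

$$p(\bar x)f'(\bar x;h)=\int\psi_\omega'(\bar x;h)\,dS(\omega)\qquad\text{for all } h\in\mathbb R_+(\operatorname{dom}f-\bar x). \tag{2}$$

Here each $\psi_\omega$ is an explicit supremum of affine functions. This brings us to the affine case, which Ioffe (2012) identified as the core of the calculus of suprema. The outcome is Theorem 5.1, a formula for $\partial f(\bar x)$ that uses $\varepsilon$-subdifferentials of almost active functions at points $(\bar x,y)$. For infinite dimensional $\mu$, the measure $S$ comes from a compactness argument and is not explicit.

The proof uses decompositions of $\mu$ into one-dimensional measures, or needles. These go back to Gromov and Milman (1987) and Lovász and Simonovits (1993). Combined with Fatou's lemma, they are a standard route to isoperimetric inequalities (see Klartag 2017). A subdifferential formula requires more: an equality, and one decomposition that serves every $h$. This is Theorem 3.1, the main new ingredient.

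Section 3 proves that theorem. Section 4 treats a single needle, and Sect. 5 contains the general formula. In Sect. 6 we deduce a differentiability theorem for distribution functions of continuous log-concave processes.

## 2 Preliminaries

We write $\Gamma(X)$ for the proper convex l.s.c. functions on $X$, and $f'(x;h)$, $\partial f(x)$, $\partial_\varepsilon f(x)$ for the directional derivative, subdifferential and $\varepsilon$-subdifferential. Further, $N(Q,x)$ is the normal cone, $\sigma_Q$ the support function, $\operatorname{cl}^*$ the weak\* closure, and $\operatorname{ri}Q$ the interior of $Q$ relative to its closed affine hull. We set $a^+=\max\{a,0\}$ and $\nu(w)=\int w\,d\nu$.

Let $\mathcal P$ be the Polish space of Borel probability measures on $Y$ with the weak topology. A measure $\nu\in\mathcal P$ is *log-concave* if
$$\nu(\lambda A+(1-\lambda)B)\ge\nu(A)^\lambda\nu(B)^{1-\lambda}$$
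for all compact $A,B$ and $0<\lambda<1$. Denote the set of such measures by $\mathcal L$. We use the following facts (Borell 1974, 1975).

- The set $\mathcal L$ is closed in $\mathcal P$. Log-concavity is preserved by products, by continuous linear maps, and by conditioning on closed convex sets.
- The support of $\nu\in\mathcal L$ is convex. If its dimension $\dim\nu$ is finite and positive, then $\nu$ has a log-concave density on the affine hull of the support. The density is positive and continuous on the relative interior of the support, and it decays exponentially.

A *needle* is a measure $\nu\in\mathcal L$ with $\dim\nu\le1$. A *decomposition* of $\mu\in\mathcal L$ is a Borel probability $\Pi$ on $\mathcal L$ such that $\mu(A)=\int\nu(A)\,d\Pi(\nu)$ for all Borel $A$.

**Lemma 2.1** *The decompositions of $\mu$ form a weakly compact set. If they converge, $\Pi_n\to\Pi$, and $w$ is a bounded Borel function on $Y$, then the law of $\nu(w)$ under $\Pi_n$ converges to its law under $\Pi$.*

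*Proof* Take compact sets $F_j$ with $\mu(F_j)\ge1-4^{-j}$. The set $\{\nu:\nu(F_j)\ge1-2^{-j}\ \forall j\ge n\}$ is compact, and every decomposition gives it mass at least $1-2^{1-n}$. So the decompositions form a tight set. This set is closed, because the defining identity can be tested on bounded continuous functions.

The second statement is clear for continuous $w$. In general, approximate $w$ in $L^1(\mu)$ by bounded continuous functions $v$, and use that $\int|\nu(w)-\nu(v)|\,d\Pi\le\mu(|w-v|)$ for every decomposition. □

The next lemma is a version of the localization principle (compare Fradelizi and Guédon 2006; Bobkov and Melbourne 2016). We prove it in the form we need.

**Lemma 2.2** *Given bounded Borel functions $w_1,\dots,w_m$, there is a decomposition of $\mu$ such that $\dim\nu\le m$ and $\nu(w_i)=\mu(w_i)$, $i=1,\dots,m$, for almost all $\nu$.*

*Proof* Let $\mathcal M$ be the Borel set of those $\nu\in\mathcal L$ that satisfy the $m$ equalities. The decompositions carried by $\mathcal M$ include $\delta_\mu$, and they form a compact set by Lemma 2.1. Choose continuous functions $v_j:Y\to[0,1]$ that separate measures, and put $\Phi(\nu)=\sum2^{-j}\nu(v_j)^2$. This function is continuous and strictly convex. Let $\Pi$ maximize $\int\Phi\,d\Pi$ over the decompositions carried by $\mathcal M$.

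Suppose $\nu\in\mathcal M$ and $\dim\nu>m$. Some continuous linear map $A:Y\to\mathbb R^{m+1}$ then sends $\nu$ to an absolutely continuous measure. With $w_0=1$, the map
$$(a,a_0)\mapsto\Big(\int w_i(y)\operatorname{sign}(\langle a,Ay\rangle+a_0)\,d\nu(y)\Big)_{i=0}^m$$
is odd and continuous on the unit sphere of $\mathbb R^{m+2}$. It has a zero by the Borsuk–Ulam theorem. Conditioning $\nu$ on the two corresponding half-spaces exhibits $\nu$ as the midpoint of two distinct members of $\mathcal M$.

Such a pair can be chosen as a universally measurable function of $\nu$ by the Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1). If $\Pi(\dim\nu>m)>0$, replacing each such $\nu$ by its pair strictly increases $\int\Phi\,d\Pi$, a contradiction. □

## 3 Differentiation under the integral sign

Fix $\mu\in\mathcal L$ and a closed convex set $K$ with $\mu(K)>0$. A *deformation* of $K$ is a family $(K_s)_{0\le s\le1}$ whose graph is closed and convex in $[0,1]\times Y$, with $K_0=K$ and $\mu(K_s)>0$ for some $s>0$. For $\nu\in\mathcal L$, the function $p_\nu(s)=\nu(K_s)$ is log-concave. We write $p_\nu'(0)$ for its right derivative at zero.

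The *exit time* of the deformation is
$$b(y)=\max\{s:y\in K_s\},\qquad y\in K.$$
It belongs to the class $\mathcal E$ of concave upper semicontinuous functions $K\to[0,1]$ that are positive $\mu$-almost everywhere on $K$. To check positivity, let $s\to0$. Closedness of the graph gives $\mu(K_s\setminus K)\to0$, and log-concavity gives $\liminf\mu(K_s)\ge\mu(K)$. Hence $\mu(K\cap K_s)\to\mu(K)$.

Sets such as $\{b<s\}$ are always understood as subsets of $K$. Let $b\in\mathcal E$ and $\nu\in\mathcal L$, with $\nu(K)>0$ and $\nu(b=0)=0$. The function $s\mapsto\nu(b\ge s)$ is log-concave, nonincreasing and continuous at zero. Therefore the limit
$$L_\nu(b)=\lim_{s\to+0}s^{-1}\nu(b<s)$$
exists and is finite.

Now let $\Pi$ be a decomposition with $\nu(K)>0$ almost surely, and let $b$ be the exit time of a deformation. Almost every $\nu$ satisfies $\nu(b=0)=0$. For such $\nu$, the function $p_\nu$ is continuous at zero and $p_\nu'(0)\in(-\infty,+\infty]$ exists. Moreover,

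$$p_\nu'(0)\ge-L_\nu(b),\qquad \int L_\nu(b)\,d\Pi\le L_\mu(b)<\infty, \tag{3}$$

the second inequality by Fatou's lemma. We call such a $\Pi$ *regular* (for $K$) if

$$p_\mu'(0)=\int p_\nu'(0)\,d\Pi(\nu) \tag{4}$$

for every deformation of $K$.

Regularity can fail even in the plane. For standard Gaussian $\mu$, $K_s=\{y_1\le s\}$ and needles parallel to the second axis, almost all the derivatives $p_\nu'(0)$ vanish, while $p_\mu'(0)>0$.

**Theorem 3.1** *For every $\mu\in\mathcal L$ and every closed convex $K$ with $\mu(K)>0$, there is a regular decomposition of $\mu$ into needles.*

We need three lemmas. The first shows that, once $\nu(K)$ is bounded away from zero, only the mass leaving $K$ has to be controlled.

**Lemma 3.2** *Let $\Pi$ be a decomposition with $\nu(K)\ge\theta>0$ almost surely, and let a deformation with exit time $b$ be given. If the functions $\nu\mapsto s_n^{-1}\nu(b<s_n)$ are uniformly $\Pi$-integrable for some sequence $s_n\downarrow0$, then* (4) *holds for this deformation.*

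*Proof* Put $\Delta_n(\nu)=s_n^{-1}(p_\nu(s_n)-p_\nu(0))$. If $p_\nu(s)\ge p_\nu(0)$, then
$$p_\nu(s)-p_\nu(0)\le\log p_\nu(s)-\log p_\nu(0)\le s\,p_\nu'(0)/p_\nu(0).$$
Hence
$$-s_n^{-1}\nu(b<s_n)\le\Delta_n(\nu)\le\theta^{-1}p_\nu'(0)^+ .$$
We have $\Delta_n(\nu)\to p'_\nu(0)$ almost surely and $\int\Delta_n\,d\Pi\to p'_\mu(0)$. If $p_\nu'(0)^+$ is integrable, (4) follows from Vitali's theorem. Otherwise both sides of (4) equal $+\infty$, by (3) and Fatou's lemma. □

The second lemma shows that a single exit time controls all the others. For $b,c\in\mathcal E$ put
$$R(b,c)=\lim_{s\to+0}s^{-1}\mu(b<s\le c)=L_\mu(\min\{b,c\})-L_\mu(c).$$
This quantity is nondecreasing in $c$.

**Lemma 3.3** *There is a $c\in\mathcal E$ such that $\lim_{M\to\infty}R(b,c/M)=0$ for all $b\in\mathcal E$.*

*Proof* First, for any sequence $(b_j)$ in $\mathcal E$ there are $c\in\mathcal E$ and constants $M_j$ with $c\le M_jb_j$ for all $j$. Indeed, choose $M_j$ so that $\mu(M_jb_j<1)\le2^{-j}$, and let $c=\min\{1,\inf_jM_jb_j\}$. This function is positive almost everywhere on $K$ by the Borel–Cantelli lemma.

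Suppose the lemma is false. We define $b_\xi,c_\xi\in\mathcal E$ by induction over the countable ordinals $\xi$. Let $c_\xi$ be obtained as above from the family $\{b_\zeta:\zeta<\xi\}$, and choose $b_\xi$ with
$$\delta_\xi:=\inf_{M\ge1}R(b_\xi,c_\xi/M)>0 .$$
By monotonicity of $R$,

$$R\big(b_\xi,\min_{i\le n}b_{\zeta_i}\big)\ge\delta_\xi\qquad\text{whenever }\zeta_1,\dots,\zeta_n<\xi. \tag{5}$$

For some $\delta>0$, uncountably many $\xi$ satisfy $\delta_\xi\ge\delta$. Since $L^1(\mu)$ is separable, one of the corresponding functions has the property that each of its neighborhoods contains $b_\xi$ for uncountably many of these $\xi$. So we can select $\xi_1<\xi_2<\cdots$ among them such that $b_{\xi_n}$ converges almost everywhere to a member of $\mathcal E$.

Then $b=\inf_nb_{\xi_n}$ is positive almost everywhere on $K$, and thus $b\in\mathcal E$. By (5),
$$L_\mu(b)\ge L_\mu\big(\min_{i\le n}b_{\xi_i}\big)\ge(n-1)\delta$$
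for all $n$. This contradicts the finiteness of $L_\mu(b)$. □

**Lemma 3.4** *Given bounded Borel functions $w_1,\dots,w_m$ ($m\ge0$), there is a regular decomposition of $\mu$ such that, almost surely, $\dim\nu\le m+2$, $\nu(K)=\mu(K)$ and $\nu(w_i)=\mu(w_i)$ for all $i$.*

*Proof* Take $c$ from Lemma 3.3, put $\kappa=\mu(K)$ and $L=L_\mu(c)$, and let $s_n\downarrow0$. Apply Lemma 2.2 to the $w_i$ together with the indicators of $K$ and of $\{c\ge s_n\}$. Call the resulting decomposition $\Pi_n$.

By Lemma 2.1 we may assume that $\Pi_n\to\Pi$, and the equalities for $K$ and the $w_i$ persist in the limit. The bound on the dimension also persists, because $\{\nu:\dim\nu\le m+2\}$ is closed. Indeed, if $\nu_j\to\nu$, every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_j$, and affine independence is an open condition.

For $s\ge s_n$, log-concavity gives, $\Pi_n$-almost surely,
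$$\nu(c\ge s)\le\kappa\big(\mu(c\ge s_n)/\kappa\big)^{s/s_n}.$$
The right side tends to $\kappa e^{-sL/\kappa}$. By Lemma 2.1, $\Pi$-almost every $\nu$ satisfies
$$\nu(c\ge s)\le\kappa e^{-sL/\kappa}\qquad\text{for all rational }s\in(0,1].$$
Hence $L_\nu(c)\ge L$ almost surely. Fatou's lemma gives $\int L_\nu(c)\,d\Pi\le L$, so $L_\nu(c)=L$ almost surely. Thus the nonnegative functions $s^{-1}\nu(c<s)$ converge almost surely to $L$, and their integrals also converge to $L$. It follows that they converge in $L^1(\Pi)$.

Now let $b$ be the exit time of any deformation. For $M\ge1$,
$$\frac{\nu(b<s_n)}{s_n}\le\frac{\nu(c<Ms_n)}{s_n}+\frac{\nu(b<s_n\le c/M)}{s_n}.$$
The first term on the right converges in $L^1(\Pi)$. The integral of the second tends to $R(b,c/M)$, which is arbitrarily small for large $M$. So the left sides are uniformly integrable, and Lemma 3.2 applies. □

*Proof of Theorem 3.1* Take $\Pi$ from Lemma 3.4. We split each of its components into rays.

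Let $\nu(K)>0$ and $1\le d=\dim\nu<\infty$, and let $\rho$ be the density of $\nu$. The set $G=K\cap\operatorname{supp}\nu$ has dimension $d$, and the barycenter $z$ of $\nu$ conditioned on $K$ lies in $\operatorname{ri}G$. Polar coordinates centered at $z$ decompose $\nu$ into measures $\nu_u$ on the rays $z+\mathbb R_+u$, with densities proportional to $r^{d-1}\rho(z+ru)$. These measures are needles.

Fix a closed relative ball $B\subset\operatorname{ri}G$ centered at $z$. Since $\rho$ is bounded below on $B$ and decays exponentially, $\nu_u(B)\ge\theta$ for some $\theta>0$ and all $u$.

Consider a deformation whose exit time satisfies $\nu(b=0)=0$. The concave function $b$ is then positive and continuous on $\operatorname{ri}G$, so $b\ge s_0>0$ on $B$. By log-concavity,
$$s^{-1}\nu_u(b<s)\le s_0^{-1}\log(1/\theta),\qquad 0<s\le s_0 .$$
Lemma 3.2, applied to $\nu$, shows that $p_\nu'(0)$ is the average of the $p_{\nu_u}'(0)$.

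It remains to assemble the needles measurably. Draw $\nu$ from $\Pi$ and then $y$ from $\nu$, and let $u$ be the direction of $y-z$, with $u=0$ if $y=z$. Let $\Pi'$ be the law of the conditional distribution of $y$ given $(\nu,u)$. This is a decomposition of $\mu$ into the needles just described, with Dirac components left unchanged. It is regular by Fubini's theorem, which applies in view of (3). □

## 4 The case of a needle

We return to (1), with $\varphi_t\in\Gamma(X\times Y)$. From now on we fix $\bar x$ with $p(\bar x)>0$ and put $K=K(\bar x)$.

Let $\nu$ be a needle with $\nu(K)>0$ and $\dim\nu=1$. Its support is an interval $\Lambda$ of a line, and its density $\rho$ with respect to length can be taken continuous on $\Lambda$. The interval $J=K\cap\Lambda$ has positive length. An *end* of $\nu$ is a triple $\omega=(y,e,\iota)$ where

- $y$ is an endpoint of $J$ with $\rho(y)>0$;
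- $e$ is the vector of length $1/\rho(y)$ along the line, pointing out of $J$ at $y$;
- $\iota=0$ if $y$ is also an endpoint of $\Lambda$, and $\iota=1$ otherwise.

A needle has at most two ends, and by convention a Dirac measure has none. All ends lie in the Polish space $\Omega=K\times Y\times\{0,1\}$.

Let $\mathcal A$ be the cone of continuous affine functions $\ell$ on $X\times Y$ such that $\ell\le\lambda\varphi_t$ for some $t\in T$ and $\lambda>0$. Then $K(x)=\{y:\ell(x,y)\le0\ \forall\ell\in\mathcal A\}$. For $\omega=(y,e,\iota)$ put
$$\psi_\omega(x)=\sup\{\ell(x,y):\ \ell\in\mathcal A,\ \ell(x,y+e)-\ell(x,y)=1\},$$
adding the zero function to the family if $\iota=0$. We also set

$$D_\varepsilon(\omega)=\big\{x^*:\ (x^*,y^*)\in\partial_\varepsilon(\lambda\varphi_t)(\bar x,y),\ \ \lambda\varphi_t(\bar x,y)>-\varepsilon,\ \ \langle y^*,e\rangle=1\ \text{ for some }t\in T,\ \lambda>0,\ y^*\in Y^*\big\},$$

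adding the element $0$ if $\iota=0$.

Fix $h\in\operatorname{dom}f-\bar x$. Then $K_s=K(\bar x+sh)$ is a deformation of $K$, and we denote its exit time by $b$. By the Lindelöf property of $[0,1]\times Y$, countably many functions $\ell_j\in\mathcal A$ suffice to define all the sets $K_s$. Let $(x_j^*,y_j^*)$ be their linear parts. Let $\psi^0_\omega$ be defined like $\psi_\omega$, using only positive multiples of the $\ell_j$.

**Lemma 4.1** *Let $\nu$ be a needle with $\nu(K)>0$ and $\nu(b=0)=0$. For each end $\omega$ of $\nu$ and all small $s\ge0$, the line $y+\mathbb Re$ meets $K_s$, and $\psi_\omega(\bar x+sh)=\psi^0_\omega(\bar x+sh)$. These values are finite and tend to $\psi_\omega(\bar x)=0$ as $s\to0$. Summing over the ends, we have*

$$p_\nu'(0)=-\sum_\omega\psi_\omega'(\bar x;h),\qquad L_\nu(b)=\sum_\omega\psi_\omega'(\bar x;h)^+. \tag{6}$$

*Proof* For a Dirac measure all terms vanish. Otherwise, choose a point $y_0\in\operatorname{ri}J$ with $b(y_0)>0$. For each of the two unit vectors $u$ along $\Lambda$, put
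$$r(s)=\sup\{r:y_0+ru\in K_s\cap\Lambda\},\qquad 0\le s\le b(y_0).$$
This function is nonnegative, concave and upper semicontinuous. If $r(0)=\infty$, then $r(s)=\infty$ for small $s$, and this side contributes nothing.

If $r(0)<\infty$, then $r$ is continuous at zero and $r'(0)>-\infty$. Put $y=y_0+r(0)u$. This side contributes $\rho(y)r'(0)$ to $p_\nu'(0)$ and $\rho(y)(-r'(0))^+$ to $L_\nu(b)$. If $\rho(y)=0$, then $y$ is an endpoint of $\Lambda$. In that case $r'(0)\le0$ is finite, and both contributions vanish.

Suppose $\rho(y)>0$. Whenever the line $y+\mathbb Re$ meets $K_s$, the number $\sup\{r:y+re\in K_s\}$ is determined by the inequalities with positive slope along $e$. It equals $-\sup\ell(\bar x+sh,y)$, taken over the inequalities with slope one. This holds for $\mathcal A$ and equally for the multiples of the $\ell_j$. When $\iota=0$, the zero function accounts for the endpoint of $\Lambda$. Thus, for small $s$,
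$$\psi_\omega(\bar x+sh)=\psi^0_\omega(\bar x+sh)=-\rho(y)(r(s)-r(0)),$$
and the lemma follows. □

Part (b) of the next lemma uses the argument of Ioffe (2012, Lemma 4.1).

**Lemma 4.2** *Let $\omega$ be an end as in Lemma 4.1, and let $\varepsilon>0$.*

(a) *For all $s>0$, we have $\sigma_{D_\varepsilon(\omega)}(h)\le s^{-1}(\psi_\omega(\bar x+sh)+2\varepsilon)$.*

(b) *Let $D^0_\varepsilon(\omega)$ consist of the vectors $x_j^*/\langle y_j^*,e\rangle$ for which $\langle y_j^*,e\rangle>0$ and $\ell_j(\bar x,y)>-\varepsilon\langle y_j^*,e\rangle$, together with $0$ if $\iota=0$. Then $\emptyset\ne D_\varepsilon^0(\omega)\subset D_\varepsilon(\omega)$ and $\psi'_\omega(\bar x;h)\le\sigma_{D^0_\varepsilon(\omega)}(h)$.*

*In particular, $\psi'_\omega(\bar x;h)=\lim_{\varepsilon\to+0}\sigma_{D_\varepsilon(\omega)}(h)$.*

*Proof* A pair $(x^*,y^*)$ as in the definition of $D_\varepsilon(\omega)$ is the linear part of an affine minorant of $\lambda\varphi_t$ whose value at $(\bar x,y)$ exceeds $-2\varepsilon$. This gives (a).

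Conversely, let $\ell\le\lambda\varphi_t$ and $\ell(\bar x,y)>-\varepsilon$. Since $y\in K$, we have $-\varepsilon<\lambda\varphi_t(\bar x,y)\le0$, and the linear part of $\ell$ lies in $\partial_\varepsilon(\lambda\varphi_t)(\bar x,y)$. This gives the inclusion in (b).

Take $s_0>0$ with $\psi_\omega^0(\bar x+s_0h)<\infty$. If a member $\ell$ of the family defining $\psi^0_\omega$ has $\ell(\bar x,y)\le-\varepsilon$, then
$$\ell(\bar x+sh,y)\le-(1-s/s_0)\varepsilon+(s/s_0)\psi^0_\omega(\bar x+s_0h)<-\varepsilon/2$$
for small $s$, uniformly in $\ell$. As $\psi^0_\omega(\bar x+sh)\to0$, these members do not affect the supremum for small $s$. The remaining members are nonpositive at $\bar x$ and have slopes in $D^0_\varepsilon(\omega)$. So this set is nonempty and $\psi^0_\omega(\bar x+sh)\le s\,\sigma_{D^0_\varepsilon(\omega)}(h)$. □

## 5 The general case

Let $\Pi$ be a regular decomposition of $\mu$ into needles. The ends of $\nu$ are Borel functions of $\nu$, since they are obtained from limits of its quantiles and their difference quotients. We call
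$$S(A)=\int\#\{\text{ends of }\nu\text{ in }A\}\,d\Pi(\nu)$$
a *boundary measure* of $K$. It is a Borel measure on $\Omega$ of mass at most two. By Theorem 3.1 a boundary measure always exists, and it is constructed from $\mu$ and $K$ alone.

Since $X$ is arbitrary, we integrate only selections with finite dimensional range. Let $\varepsilon:\Omega\to(0,\infty)$ be a Borel function and let $\delta>0$. Denote by $I(\varepsilon,\delta)$ the set of all integrals $\int_Au\,dS$, where

- $A\subset\Omega$ is a Borel set with $S(\Omega\setminus A)<\delta$;
- $u$ is a bounded Borel map from $A$ into a finite dimensional subspace of $X^*$;
- $u(\omega)\in D_{\varepsilon(\omega)}(\omega)$ for all $\omega\in A$.

Here is the main result.

**Theorem 5.1** *Let $X$ be locally convex, let $\mu$ be a log-concave probability on a separable Banach space $Y$, and let $\varphi_t\in\Gamma(X\times Y)$ for all $t\in T$. Let $p(\bar x)>0$, and let $S$ be a boundary measure of $K(\bar x)$. Then* (2) *holds.*

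*Further, let $(Q_\alpha)$ be a family of convex sets containing $\bar x$ whose union is $\operatorname{dom}f$. Assume that for each $\alpha$ either $\operatorname{ri}Q_\alpha\ne\emptyset$ or $\mathbb R_+(Q_\alpha-\bar x)$ is closed. Then*

$$\partial f(\bar x)=\frac1{p(\bar x)}\bigcap_{\varepsilon(\cdot),\,\delta,\,\alpha}\operatorname{cl}^*\big(\operatorname{conv}I(\varepsilon,\delta)+N(Q_\alpha,\bar x)\big). \tag{7}$$

The use of general families $(Q_\alpha)$ is due to Ioffe (2012). Suitable families always exist: take the segments $[\bar x,x]$ with $x\in\operatorname{dom}f$, or the finite dimensional sections of $\operatorname{dom}f$ through $\bar x$.

*Proof* Fix $h\in\operatorname{dom}f-\bar x$ and put $d(\omega)=\psi_\omega'(\bar x;h)$. Lemmas 4.1 and 4.2 apply to $S$-almost all $\omega$. In particular, $d$ agrees almost everywhere with the Borel function $\limsup_n n\,\psi^0_\omega(\bar x+h/n)$. By (3) and (6), $d^+$ is integrable. By (4) and (6),
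$$p(\bar x)f'(\bar x;h)=-p_\mu'(0)=\int d\,dS .$$
Together with positive homogeneity, this proves (2).

We next show that

$$\inf_{\varepsilon(\cdot),\,\delta}\sigma_{I(\varepsilon,\delta)}(h)\le p(\bar x)f'(\bar x;h). \tag{8}$$

Given $M,\eta>0$, consider the integrable function $w=\max\{d,-M\}+\eta$. For almost all $\omega$ there is a least integer $n=n(\omega)$ such that $y+\mathbb Re$ meets $K_{1/n}$ and
$$n\,\psi^0_\omega(\bar x+h/n)<w(\omega)-\eta/2 .$$
As seen in the proof of Lemma 4.1, $\psi^0_\omega$ can be replaced by $\psi_\omega$ in this inequality. Put $\varepsilon(\omega)=\eta/(4n(\omega))$, and $\varepsilon=1$ on a Borel null set containing the remaining points.

Lemma 4.2(a) gives $\sigma_{D_{\varepsilon(\omega)}(\omega)}(h)\le w(\omega)$ almost everywhere. Choose $\delta$ so that $\int_B|w|\,dS<\eta$ whenever $S(B)<\delta$. Then $\sigma_{I(\varepsilon,\delta)}(h)\le\int w\,dS+\eta$. Letting $M\to\infty$ and $\eta\to0$, we get (8).

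Let $x^*$ belong to the right side of (7). Choose $\alpha$ with $\bar x+h\in Q_\alpha$. The elements of $N(Q_\alpha,\bar x)$ are nonpositive at $h$, so (8) gives $\langle x^*,h\rangle\le f'(\bar x;h)$. As $h\in\operatorname{dom}f-\bar x$ was arbitrary, $x^*\in\partial f(\bar x)$.

Conversely, let $x^*\in\partial f(\bar x)$, and fix $\varepsilon(\cdot)$, $\delta$ and $\alpha$. For $h$ as above, $d$ is now integrable, because $\int d\,dS\ge p(\bar x)\langle x^*,h\rangle$. Let $\eta>0$. By Lemma 4.2(b), for almost all $\omega$ there is
$$u(\omega)\in D^0_{\varepsilon(\omega)}(\omega)\quad\text{with}\quad\langle u(\omega),h\rangle>d(\omega)-\eta .$$
To make the choice measurable, take $0$ when possible, and otherwise take the vector with the least index $j=j(\omega)$.

Let $A_k$ be the set where either $0$ was chosen, or $j(\omega)\le k$ and $\langle y^*_{j(\omega)},e\rangle\ge1/k$. These sets increase to a set of full measure. On each of them $u$ is bounded and has finite dimensional range. So $\int_{A_k}u\,dS\in I(\varepsilon,\delta)$ for large $k$. Letting $k\to\infty$ and $\eta\to0$, and using homogeneity, we obtain

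$$p(\bar x)\langle x^*,h\rangle\le\sigma_{I(\varepsilon,\delta)}(h)\qquad\text{for all }h\in\mathbb R_+(\operatorname{dom}f-\bar x). \tag{9}$$

By separation, it remains to prove (9) for $h$ in the closure of $H=\mathbb R_+(Q_\alpha-\bar x)$, which is the polar of $N(Q_\alpha,\bar x)$. If $H$ is closed, there is nothing to prove. Otherwise take $h_0\in\operatorname{ri}Q_\alpha-\bar x$. The sets $I(\varepsilon,\delta)$ decrease as $\varepsilon$ and $\delta$ decrease, so by (8) we may assume that $\sigma_{I(\varepsilon,\delta)}(h_0)<\infty$. For $h\in\operatorname{cl}H$ and $\theta>0$ we have $h+\theta h_0\in H$, whence
$$p(\bar x)\langle x^*,h+\theta h_0\rangle\le\sigma_{I(\varepsilon,\delta)}(h)+\theta\,\sigma_{I(\varepsilon,\delta)}(h_0).$$
Now let $\theta\to0$. □

**Corollary 5.2** *If, in addition, $X=\mathbb R^n$ and $p>0$ near $\bar x$, then*
$$\partial f(\bar x)=\frac1{p(\bar x)}\int\ \bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{conv}D_\varepsilon(\omega)\ dS(\omega),$$
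*where the integral is the set of integrals of integrable selections.*

*Proof* Apply Lemma 4.1 in the $2n$ coordinate directions. It shows that $\psi_\omega$ is finite near $\bar x$ for almost all $\omega$, so the sets $D_\varepsilon(\omega)$ are bounded by Lemma 4.2(a). Thus the integrand is nonempty, compact and convex. For each $h$, its support function at $h$ equals $\psi_\omega'(\bar x;h)$ almost everywhere, and this is integrable by (2). The integral of such a map is a compact convex set whose support function is the integral of the support functions. It remains to use (2). □

**Remark 5.3** Let $g_t\in\Gamma(X)$ and $g=\sup g_t$. Take $Y=\mathbb R$ with the standard normal law, and put $\varphi_t(x,y)=g_t(x)-y$. Then $\mu$ is itself a needle, and $S$ is a unit mass. If $\rho$ is the normal density at $g(\bar x)$, then $p(\bar x)\partial f(\bar x)=\rho\,\partial g(\bar x)$, and
$$D_{\rho\varepsilon}=\rho\bigcup\{\partial_\varepsilon g_t(\bar x):g_t(\bar x)>g(\bar x)-\varepsilon\}.$$
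So (7) becomes the formula of Ioffe (2012, Theorem 6.2(b)) for convex l.s.c. functions. For such functions it includes the formulas of Hantoute et al. (2008) and López and Volle (2010).

Marginals are covered as well. If $0\le g\in\Gamma(X\times Y)$, then $\int e^{-g(x,y)}d\mu(y)$ is the probability that $g(x,y)-r\le0$, where $r$ is an independent standard exponential variable.

**Remark 5.4** If $\dim\mu<\infty$, the proof of Theorem 3.1 can start from $\Pi=\delta_\mu$. Then $S$ is given explicitly by polar coordinates, and (7) is a spherical-radial formula free of Slater, growth and boundedness conditions.

## 6 Distribution functions of log-concave processes

We conclude with a consequence whose statement does not involve $S$. For finite Gaussian systems, results of this kind are known under pairwise independence of the active gradients (van Ackooij and Henrion 2017).

**Theorem 6.1** *Let $T$ be a compact metric space, let $\mu$ be a log-concave probability on $C(T)$, and let*
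$$p(x)=\mu\{y:\ y(t)\le x(t)\ \ \forall t\in T\},\qquad x\in C(T).$$
*Let $p(\bar x)>0$ and put $\xi_t(y)=y(t)-\bar x(t)$. Assume that*

(i) *$\mu(\xi_t>0)>0$ for all $t$;*

(ii) *for $t\ne t'$ there is no constant $a>0$ with $\xi_t=a\,\xi_{t'}$ almost surely.*

*Then $p$ is Gâteaux differentiable at $\bar x$.*

Neither assumption can be omitted. For (i), take one variable uniform on $[0,1]$ and $\bar x=1$. For (ii), take two identical normal variables and $\bar x=0$.

*Proof* We use (1) with $X=Y=C(T)$ and $\varphi_t(x,y)=y(t)-x(t)$.

Each $\xi_t$ is log-concave and nonconstant, so it has no atoms. Hence for each $t$ some point of $K\cap\operatorname{supp}\mu$ satisfies $\xi_t<0$. By compactness of $T$, an average of finitely many such points lies in $\operatorname{supp}\mu\cap\operatorname{int}K$. Therefore $f$ is bounded near $\bar x$, and so it is continuous there. It suffices to show that $f'(\bar x;h)+f'(\bar x;-h)\le0$ for every $h$.

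Fix $h$ and $\eta>0$. Consider the measures $\nu\in\mathcal P$ with the following two properties:

(a) $\nu(\xi_t>0)>0$ for all $t$;

(b) $\nu(\lambda\xi_t\ne(1-\lambda)\xi_{t'})>0$ whenever $0\le\lambda\le1$ and $|\lambda h(t)-(1-\lambda)h(t')|\ge\eta$.

The measure $\mu$ has both properties, by (i) and (ii). Each property says that the integral of a bounded, jointly continuous function is positive for all values of a parameter in a compact set. So these measures form a neighborhood of $\mu$. By Lemma 3.4, with suitable continuous $w_i$, there is a regular decomposition whose components are finite dimensional and satisfy (a) and (b). Split them into rays as in the proof of Theorem 3.1, and let $S$ be the resulting boundary measure.

Consider a component $\nu$ with center $z\in\operatorname{ri}G$, where $G=K\cap\operatorname{supp}\nu$. By (a), every $\xi_t$ is nonconstant on $\operatorname{supp}\nu$, so $\xi_t(z)<0$. Let $\omega=(y,e,\iota)$ be an end of one of its rays, and put $T(y)=\{t:\xi_t(y)=0\}$.

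If $T(y)$ is empty, then $y\in\operatorname{int}K$. Hence $\iota=0$ and $\psi_\omega$ vanishes near $\bar x$.

Otherwise $y$ is the point where the ray leaves $G$. Then $e$ is a positive multiple of $y-z$, so $e>0$ on $T(y)$. For almost every ray, $G$ has only one supporting half-space at $y$ within its affine hull. This half-space is $\{\xi_t\le0\}$ for each $t\in T(y)$. By (a), it does not contain $\operatorname{supp}\nu$. So $y\in\operatorname{ri}(\operatorname{supp}\nu)$ and $\iota=1$. Lemma 4.2 and the compactness of $T$ now give
$$\psi_\omega'(\bar x;v)=\max_{t\in T(y)}\frac{-v(t)}{e(t)},\qquad v\in C(T).$$

For $t,t'\in T(y)$, uniqueness of the half-space gives $e(t')\xi_t=e(t)\xi_{t'}$ on $\operatorname{supp}\nu$. Applying (b) with $\lambda=e(t')/(e(t)+e(t'))$, we find
$$\Big|\frac{h(t)}{e(t)}-\frac{h(t')}{e(t')}\Big|\le\eta\Big(\frac1{e(t)}+\frac1{e(t')}\Big).$$

In both cases, therefore,
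$$\psi_\omega'(\bar x;h)+\psi_\omega'(\bar x;-h)\le2\eta\,\psi_\omega'(\bar x;-\mathbf 1)$$
for $S$-almost all $\omega$, where $\mathbf 1$ is the constant function. Integrating and using (2), we get
$$f'(\bar x;h)+f'(\bar x;-h)\le2\eta f'(\bar x;-\mathbf 1).$$
Since $\eta$ is arbitrary, the proof is complete. □

## References

arXiv:2612.16454 (2026) Closability of Dirichlet forms and Rademacher's theorem for log-concave measures in Banach spaces. Preprint

Bobkov SG, Melbourne J (2016) Hyperbolic measures on infinite dimensional spaces. Probab Surv 13:57–88

Borell C (1974) Convex measures on locally convex spaces. Ark Mat 12:239–252

Borell C (1975) Convex set functions in d-space. Period Math Hung 6:111–136

Caselles V, Lunardi A, Miranda M Jr, Novaga M (2012) Perimeter of sublevel sets in infinite dimensional spaces. Adv Calc Var 5:59–76

Correa R, Hantoute A, Pérez-Aros P (2021) Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions. Appl Math Optim 83:1709–1737

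Fradelizi M, Guédon O (2006) A generalized localization theorem and geometric inequalities for convex bodies. Adv Math 204:509–529

Geiersbach C, Henrion R (2024) Optimality conditions in control problems with random state constraints in probabilistic or almost-sure form. arXiv:2306.03965

Gromov M, Milman VD (1987) Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. Compos Math 62:263–282

Hantoute A, Henrion R, Pérez-Aros P (2019) Subdifferential characterization of probability functions under Gaussian distribution. Math Program 174:167–194

Hantoute A, López MA, Zălinescu C (2008) Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J Optim 19:863–882

Hiriart-Urruty J-B, Phelps RR (1993) Subdifferential calculus using ε-subdifferentials. J Funct Anal 118:154–166

Ioffe AD (2012) A note on subdifferentials of pointwise suprema. Top 20:456–466

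Kechris AS (1995) Classical descriptive set theory. Springer, New York

Klartag B (2017) Needle decompositions in Riemannian geometry. Mem Am Math Soc 249(1180)

López MA, Volle M (2010) A formula for the set of optimal solutions of a relaxed minimization problem. Applications to subdifferential calculus. J Convex Anal 17:1057–1075

Lovász L, Simonovits M (1993) Random walks in a convex body and an improved volume algorithm. Random Struct Algorithms 4:359–412

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Rotem L (2022) The anisotropic total variation and surface area measures. arXiv:2206.13146

van Ackooij W, Henrion R (2017) (Sub-)gradient formulae for probability functions of random inequality systems under Gaussian distribution. SIAM/ASA J Uncertain Quantif 5:63–87

van Ackooij W, Henrion R, Pérez-Aros P (2020) Generalized gradients for probabilistic/robust (probust) constraints. Optimization 69:1451–1479

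Wang K, Stadler G (2026) Infinite-dimensional spherical-radial decomposition for probabilistic functions, with application to constrained optimal control and Gaussian process regression. arXiv:2603.19907
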